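\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mrd}{\,\mathrm{d}}

\begin{document}
\title{Extensible grids by pairs: a short proof of the\\ rates for Hilbert curve sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of He and Owen on integration over
$[0,1]^d$ with scrambled van der Corput points placed along a Hilbert curve.
The variance is an integral of squared increments of the integrand against
the pair correlation of the points. That correlation decays quadratically,
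because every $b$-adic interval holds its expected number of points up to
rounding. One elementary integral then gives all of the rates, at every
sample size $n$, for both Lipschitz and discontinuous integrands. In the two
borderline cases the bound improves from $O(n^{-2}\log(n)^2)$ to
$O(n^{-2}\log(n))$, and examples show that this order is attained. We also
recover He and Owen's rates for stratified sampling and for the
star-discrepancy, the latter without remainder terms.
\end{abstract}

\section{Introduction}

Hilbert's curve $H$ takes the uniform distribution on $[0,1]$ to the uniform
distribution on $[0,1]^d$. Points $x_1,\dots,x_n$ of the unit interval can
therefore be used to estimate $\mu=\int_{[0,1]^d}f(z)\mrd z$ by
\begin{equation}\label{est}
\hat\mu=\frac1n\sum_{i=1}^nF(x_i),\qquad F=f\circ H.
\end{equation}

Motivated by the sequential quasi-Monte Carlo method of \citet{GC},
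\citet{HO} found the convergence rates of this rule. Their central result is
their Theorem~4.6 (we use the numbering of the June 2014 preprint). It
concerns scrambled van der Corput points in base $b$, with $n$ arbitrary. The
variance is $O(n^{-1-2/d})$ for Lipschitz $f$ when $d\ge3$, and it is
$O(n^{-1-1/d})$ for a class of discontinuous $f$ when $d\ge2$. One dimension
below these thresholds their bound is $O(n^{-2}\log(n)^2)$, and for Lipschitz
$f$ with $d=1$ it is $O(n^{-2})$.

Their proof first treats stratified samples, separating interior strata from
boundary strata and counting the latter. It then uses the base $b$ digits of
$n$ to break the sequence into stratified blocks, and adds the standard
deviations of the blocks. \citet{Ger} handles general scrambled sequences of
arbitrary length by combining such blocks with the Haar analysis of
\citet{O97}. \citet{HZ} keep the stratified argument, and add lower bounds
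and central limit theorems for $n=b^m$.

In this paper we look at the points two at a time. For every square
integrable $F$ and every $n$, we show that
\begin{equation}\label{key}
\Var(\hat\mu)\le\frac12\int_0^1\!\!\int_0^1\bigl(F(x)-F(y)\bigr)^2
\min\Bigl\{1,\frac{b^2}{4n^2(x-y)^2}\Bigr\}\mrd x\mrd y .
\end{equation}
The proof consists of expanding a square and observing that a count with two
consecutive possible values has variance at most $1/4$. The rates follow on
inserting the H\"older bound for $H$. There are no strata to classify or
count, no blocks, no expansion of $n$ or of $F$, and no appeal to the
stratified case.

The ingredients have a history. The variance identity behind \eqref{key} is a
continuous form of the survey sampling formula of \citet{Sen} and \citet{YG}.
It is also a standard tool for determinantal point processes, as in
\citet{BH} and \citet{LMO}. Scrambled nets were studied through their pair
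distributions by \citet{Lem}, and \citet[Theorem~3.6]{WLD} give the pair
density of a scrambled point set. What we add is the quadratic decay bound in
\eqref{key} and its use as a direct route to the rates. None of these earlier
results is assumed below.

Section~\ref{sec:hilbert} records two standard facts about $H$.
Section~\ref{sec:disc} introduces the van der Corput points and bounds the
star-discrepancy. Section~\ref{sec:rand} proves the variance bounds, with the
main result in Theorem~\ref{thm:main}. From Section~\ref{sec:disc} it uses
only the counting property \eqref{count}. Section~\ref{sec:ex} shows that the
remaining logarithm cannot be removed, and Section~\ref{sec:discuss} notes
some extensions.

\section{Hilbert Curves}\label{sec:hilbert}

We write $\lambda_d$ for Lebesgue measure, $|J|$ for the length of an
interval, and $\|\cdot\|$ for the Euclidean norm. For $m\ge0$, divide $[0,1]$
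into $2^{dm}$ equal closed intervals and $[0,1]^d$ into $2^{dm}$ closed
subcubes of side $2^{-m}$. A Hilbert curve is a continuous map
$H=(H_1,\dots,H_d)$ that, for every $m$, sends these intervals onto these
subcubes in one-to-one correspondence, with consecutive intervals going to
subcubes that share a face. Constructions are in \citet{Sag} and
\citet{Butz}. For $d=1$ we take $H(x)=x$.

The next lemma is classical. The argument for \eqref{holder} is the one in
\citet{Zum} and \citet{HO}.

\begin{lem}\label{lem:H}
If $x$ is uniform on $[0,1]$, then $H(x)$ is uniform on $[0,1]^d$. With
$c=2\sqrt{d+3}$, all $x,y\in[0,1]$ satisfy
\begin{equation}\label{holder}
\|H(x)-H(y)\|\le c|x-y|^{1/d},\qquad
\max_j|H_j(x)-H_j(y)|\le4|x-y|^{1/d}.
\end{equation}
\end{lem}
\begin{proof}
Let $\phi$ be continuous. By the mean value theorem on each of the $2^{dm}$
intervals, $\int_0^1\phi(H(x))\mrd x$ is a Riemann sum for $\int\phi$ over
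the subcubes. Letting $m\to\infty$ proves the first claim.

For $x\ne y$, choose $m$ with $2^{-d(m+1)}<|x-y|\le2^{-dm}$. Then $H(x)$ and
$H(y)$ lie in equal or adjacent subcubes of side $2^{-m}<2|x-y|^{1/d}$, which
gives \eqref{holder}.
\end{proof}

\section{Star-discrepancy}\label{sec:disc}

Given $x_1,\dots,x_n\in[0,1)$, let $N(B)$ be the number of them in the set
$B$. The star-discrepancy of $H(x_1),\dots,H(x_n)$ is
\[
D_n^*=\sup_S\Bigl|\frac{N(H^{-1}(S))}{n}-\lambda_d(S)\Bigr|,
\]
where $S$ ranges over the boxes $\prod_{j=1}^d[0,z_j)$ with $0\le z_j\le1$.

Fix an integer $b\ge2$. If $i-1=\sum_{k\ge1}a_{ik}b^{k-1}$ in base $b$, then
the $i$th van der Corput point is $a_i=\sum_{k\ge1}a_{ik}b^{-k}$. A $b$-adic
interval of level $k$ is an interval
$[\ell b^{-k},(\ell+1)b^{-k})\subset[0,1)$ with $\ell$ an integer. The first
$k$ digits of $a_i$ encode $i$ modulo $b^k$, so the indices of the points in
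such an interval form one residue class. Hence the first $n$ points satisfy
\begin{equation}\label{count}
\lfloor n|J|\rfloor\le N(J)\le\lceil n|J|\rceil
\quad\text{for every $b$-adic interval $J$.}
\end{equation}

The next theorem corresponds to Theorems 3.1 and 3.2 of \citet{HO}. For the
second part we subdivide the set instead of the sample, in the spirit of the
classical discrepancy bounds for Jordan measurable sets \citep{NW}.

\begin{thm}\label{thm:disc}
If each interval $[(i-1)/n,i/n)$, $1\le i\le n$, contains one of the points,
then $D_n^*\le8d\,n^{-1/d}$. For the first $n$ van der Corput points and
$d\ge2$,
\[
D_n^*\le\frac{8d(b-1)}{1-b^{-(d-1)/d}}\,n^{-1/d}.
\]
\end{thm}
\begin{proof}
Fix $S$, and put $A=H^{-1}(S)$ and $\theta=1-1/d$. Call an interval
\emph{cut} if it meets both $A$ and its complement. On a cut interval of
length $1/q$, some $H_j$ takes a value below $z_j$ and a value at least
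$z_j$. By \eqref{holder}, $|H_j-z_j|\le4q^{-1/d}$ on the whole interval. The
$d$ slabs so defined have total volume at most $8dq^{-1/d}$, and $H$
preserves measure. So when $[0,1)$ is divided into $q$ equal intervals, at
most $8dq^\theta$ of them are cut.

The error $N(A)-n\lambda_d(S)$ is the sum of
$e(J)=N(A\cap J)-n\lambda_1(A\cap J)$ over any partition of $[0,1)$. For the
first claim take $q=n$. Then $e(J)=0$ on uncut intervals and $|e(J)|\le1$ on
cut ones.

For the second claim, start from $[0,1)$ and keep splitting into $b$ equal
parts any interval that is cut and longer than $1/n$. Each final piece is
uncut or has $n|J|\le1$, and in both cases \eqref{count} gives $|e(J)|\le1$.
Each split adds $b-1$ pieces, so the number of pieces is at most
\[
1+8d(b-1)\sum_{k\ge0,\ b^k<n}b^{k\theta}
\le8d(b-1)\sum_{k\ge-1,\ b^k<n}b^{k\theta}
\le\frac{8d(b-1)n^\theta}{1-b^{-\theta}}.\qedhere
\]
\end{proof}

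\begin{rem}
The proofs of He and Owen give these bounds with $4d\sqrt{d+3}\ge8d$ in place
of $8d$, plus remainder terms. The statement of Theorem~3.2 in their preprint
omits the factor $d$ that its proof produces, and for large $d$ it cannot
hold in that form. To see this, take $b=2$, $n=2^{dm}$, and a curve that
enters each subcube at a vertex, as the usual ones do. Then every $H(a_i)$
lies in $2^{-m}\mathbb{Z}^d$, so the boxes $[0,s)^d$ with $1-2^{-m}<s<1$ all
contain the same points. Comparing their volumes gives
$D_n^*\ge(d/2+o(1))n^{-1/d}$ as $m\to\infty$.
\end{rem}

\section{Randomization}\label{sec:rand}

We consider the same two classes of integrands as \citet{HO}. For
$\Gamma\subset\mathbb{R}^d$, let $\Gamma_r$ be the set of points within
distance $r$ of $\Gamma$.

\begin{defn}\label{def:f}
We call $f$ \emph{piecewise Lipschitz} if $f=g1_\Omega$, where $g$ is
Lipschitz continuous on $[0,1]^d$ and the boundary of $\Omega\subset[0,1]^d$
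has a finite Minkowski content
$\lim_{r\downarrow0}\lambda_d((\partial\Omega)_r)/(2r)$. We put $\alpha=2/d$
when treating Lipschitz $f$, and $\alpha=1/d$ when treating piecewise
Lipschitz $f$.
\end{defn}

The integrand enters only through its mean squared increment along the curve,
\[
\omega(t)=\int_0^{1-t}\bigl(F(x+t)-F(x)\bigr)^2\mrd x,\qquad0<t<1.
\]

\begin{lem}\label{lem:omega}
For $f$ in either class, there is a constant $C$ with
$\omega(t)\le Ct^\alpha$ for all $t$.
\end{lem}
\begin{proof}
Put $r=ct^{1/d}$, so that $\|H(x+t)-H(x)\|\le r$. If $f$ has Lipschitz
constant $M$, then $\omega(t)\le M^2r^2$.

Now let $f=g1_\Omega$, where $g$ has Lipschitz constant $M$ and $|g|\le D$.
Unless $H(x)\in(\partial\Omega)_r$, the segment from $H(x)$ to $H(x+t)$
misses $\partial\Omega$, and the increment is again at most $Mr$. Since $H$
preserves measure,
\[
\omega(t)\le M^2r^2+4D^2\lambda_d((\partial\Omega)_r).
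\]
The right side divided by $r$ has a finite limit at $0$, and so it is bounded
on $(0,c]$.
\end{proof}

The points enter only through their pairs. Random points
$x_1,\dots,x_n\in[0,1)$ have \emph{pair density} $\rho\ge0$ if
$\E\sum_{i,j}G(x_i,x_j)=\iint G\rho$ for every measurable $G\ge0$ that
vanishes on the diagonal. Here is the identity of Sen, Yates and Grundy in
that notation.

\begin{lem}\label{lem:pair}
Suppose that the points have pair density $\rho$, and that
$\E\sum_i\phi(x_i)=n\int_0^1\phi$ for all integrable $\phi$. If
$f\in L^2([0,1]^d)$, then $\E\hat\mu=\mu$ and
\begin{equation}\label{syg}
\Var(\hat\mu)=\frac12\iint\bigl(F(x)-F(y)\bigr)^2
\Bigl(1-\frac{\rho(x,y)}{n^2}\Bigr)\mrd x\mrd y.
\end{equation}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:H}, $F\in L^2$ and $\E\hat\mu=\int F=\mu$. Expanding the
squares gives
\begin{align*}
\frac12\iint\bigl(F(x)-F(y)\bigr)^2\mrd x\mrd y&=\int F^2-\mu^2,\\
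\frac1{2n^2}\,\E\sum_{i,j}\bigl(F(x_i)-F(x_j)\bigr)^2&=\int F^2-\E\hat\mu^2.
\end{align*}
Subtract the second line from the first.
\end{proof}

\subsection{Randomized Lattice Sequence}

The stratified case, Theorem 4.3 of \citet{HO}, is now immediate. It is not
needed for the main theorem.

\begin{thm}\label{thm:strat}
Let the $x_i$ be independent and uniform on $[(i-1)/n,i/n)$. Then $\hat\mu$
is unbiased for all $f\in L^2([0,1]^d)$. Its variance is $O(n^{-1-2/d})$ for
Lipschitz $f$ and $O(n^{-1-1/d})$ for piecewise Lipschitz $f$.
\end{thm}
\begin{proof}
Lemma~\ref{lem:pair} applies, with $\rho=0$ when $x$ and $y$ share a stratum
and $\rho=n^2$ otherwise. Hence
$\Var(\hat\mu)\le\int_0^{1/n}\omega(t)\mrd t\le Cn^{-1-\alpha}$.
\end{proof}

\subsection{Randomized van der Corput Sequence}

The nested uniform scramble of \citet{O95} attaches an independent, uniformly
random permutation $\pi_w$ of $\{0,\dots,b-1\}$ to every finite string $w$ of
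digits, including the empty one. It replaces $a_i$ by
\[
x_i=\sum_{k\ge1}\pi_{a_{i1}\cdots a_{i,k-1}}(a_{ik})\,b^{-k}.
\]
Each digit of $x_i$ comes from a different permutation, so $x_i$ is uniform
on $[0,1)$. The scramble acts bijectively on the first $k$ digits for every
$k$, so \eqref{count} continues to hold with probability one.

\begin{thm}\label{thm:main}
Let $x_1,\dots,x_n$ be the first $n$ scrambled van der Corput points in base
$b\ge2$. For all $f\in L^2([0,1]^d)$, the estimate $\hat\mu$ is unbiased and
satisfies \eqref{key}. If $f$ is Lipschitz, then
\[
\Var(\hat\mu)=\begin{cases}
O(n^{-1-2/d}),&d\ge3,\\
O(n^{-2}\log(n)),&d=2,\\
O(n^{-2}),&d=1.
\end{cases}
\]
If $f$ is piecewise Lipschitz, then
\[
\Var(\hat\mu)=\begin{cases}
O(n^{-1-1/d}),&d\ge2,\\
O(n^{-2}\log(n)),&d=1.
\end{cases}
\]
\end{thm}
\begin{proof}
For $x\ne y$, let $k$ be the first level at which they lie in different
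$b$-adic intervals $J\ni x$ and $J'\ni y$. Then $|x-y|\le b|J|$, and the
squares $J\times J'$ arising in this way partition $[0,1)^2$ minus its
diagonal.

If $x_i\in J$ and $x_j\in J'$, then $a_i$ and $a_j$ differ within their first
$k$ digits. The later digits of $x_i$ and $x_j$ then all come from different
permutations, none of which affects the first $k$ digits. So, given this
event, $(x_i,x_j)$ is uniform on $J\times J'$. Summing over $i$ and $j$ shows
that $\rho=\E[N(J)N(J')]/|J|^2$ on that square.

Both counts have mean $n|J|$. By \eqref{count}, each takes at most two
consecutive values, and so has variance at most $1/4$. The Cauchy--Schwarz
inequality gives
\begin{equation}\label{decay}
1-\frac{\rho(x,y)}{n^2}=-\frac{\Cov(N(J),N(J'))}{n^2|J|^2}
\le\frac1{4n^2|J|^2}\le\frac{b^2}{4n^2(x-y)^2}.
\end{equation}
The left side is also at most $1$. Lemma~\ref{lem:pair} now gives
unbiasedness and \eqref{key}.

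Finally, put $t=|x-y|$ in \eqref{key} and apply Lemma~\ref{lem:omega}:
\[
\Var(\hat\mu)\le C\int_0^{1/n}t^\alpha\mrd t
+\frac{Cb^2}{4n^2}\int_{1/n}^1t^{\alpha-2}\mrd t.
\]
This is $O(n^{-1-\alpha})$ if $\alpha<1$, $O(n^{-2}\log(n))$ if $\alpha=1$,
and $O(n^{-2})$ if $\alpha>1$. Taking $\alpha=2/d$ and $\alpha=1/d$ gives the
five cases.
\end{proof}

\section{Examples}\label{sec:ex}

In base $2$ the covariance in \eqref{decay} can be found exactly. Let $p$ be
the fractional part of $n|J|$. After subtracting $\lfloor n|J|\rfloor$, the
counts $N(J)$ and $N(J')$ are Bernoulli variables with mean $p$. By
\eqref{count} for the interval $J\cup J'$, they are never both $1$ if
$p\le1/2$, and never both $0$ if $p\ge1/2$. Their covariance is therefore
$-\langle n|J|\rangle^2$, where $\langle u\rangle$ is the distance from $u$
to the nearest integer. Equation \eqref{syg} becomes
\begin{equation}\label{exact}
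n^2\Var(\hat\mu)=\sum_{k\ge1}\langle n2^{-k}\rangle^2\sum_{\{J,J'\}}
\frac1{|J|^2}\iint_{J\times J'}\bigl(F(x)-F(y)\bigr)^2\mrd x\mrd y,
\end{equation}
where $\{J,J'\}$ runs over the unordered pairs of halves of the intervals of
level $k-1$.

Take $n=(4^m-1)/3$. For $1\le\ell\le m$ we have
$\langle n4^{-\ell}\rangle=(1-4^{-\ell})/3\ge1/4$. All terms of \eqref{exact}
are nonnegative, and we keep only those with $k=2\ell$, $1\le\ell\le m$.
\begin{itemize}
\item Let $d=2$ and $f(z)=z_1+z_2$. There are $4^\ell/2$ pairs at level
$2\ell$. The two intervals of a pair map, preserving measure, onto adjacent
squares of side $2^{-\ell}$, so the means of $F$ over them differ by
$2^{-\ell}$. By Jensen's inequality the inner sum is at least $1/2$. Hence
$\Var(\hat\mu)\ge m/(32n^2)$.
\item Let $d=1$ and $f=1_{[0,1/3)}$. On the interval of level $2\ell$ that
contains $1/3$, the function $F$ has mean $1/3$, and on its partner $F$ is
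constant. The inner sum is at least $1/3$. Hence
$\Var(\hat\mu)\ge m/(48n^2)$.
\end{itemize}
Since $m\ge\log_4n$, neither logarithmic bound in Theorem~\ref{thm:main} can
be improved.

\section{Discussion}\label{sec:discuss}

Theorems \ref{thm:disc}, \ref{thm:strat} and \ref{thm:main} cover the four
results that \citet{HO} name as their main theorems. The extra logarithm in
their borderline cases comes from adding standard deviations over about
$\log(n)$ blocks, a step that does not occur here. We have not seen the
sharper order stated before, although it should also be obtainable from the
gain coefficients of \citet{O97}. For nonconstant $f\in C^1$, \citet{HZ} show
that the order $n^{-1-2/d}$ is attained along $n=b^m$.

The argument extends in three directions without further work. First,
\eqref{syg} depends only on the laws of pairs of points. Theorem
\ref{thm:main} therefore also holds for the random linear scramble of
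\citet{Mat} with a digital shift, which has the same pair laws
\citep[Section 2.1]{WLD}. Second, $\omega(t)^{1/2}$ is a seminorm in $F$, so
the piecewise Lipschitz rates hold for finite sums of integrands from the two
classes. Third, the upper bounds use $H$ only through Lemma~\ref{lem:H}. Up to
constants, they hold for any measure preserving curve with H\"older exponent
$1/d$, such as Peano's.

\end{document}
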